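\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\Rh}{\hat{\mathrm{R}}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\lh}{\hat{\lambda}}
\newcommand{\nU}{n_{\mathrm{U}}}
\newcommand{\nP}{n_{\mathrm{P}_i}}
\newcommand{\xU}{\x^{\mathrm{U}}_j}
\newcommand{\xP}{\x^{\mathrm{P}_i}_j}

\title{A Short Proof of the Conf-MPU Estimation Error Bound\\ via the Unlabeled Sample Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the estimation error bound of Zhou, Li and Li (2022) for Confidence-based Multi-class Positive and Unlabeled (\textbf{Conf-MPU}) learning. The bound concerns a bounded Lipschitz loss, a fixed confidence estimator, and unlabeled data drawn from the marginal distribution. With $k$ positive classes, its original proof passes through two intermediate risks and $k+1$ uniform deviation bounds. We give a shorter proof in two steps. First, three elementary inequalities reduce the problem to the unlabeled sample. Second, McDiarmid's inequality is applied to a single random variable. Under the same assumptions, the resulting bound is stronger: the sampling terms of the positive classes disappear, and the remaining complexity term and the confidence error term are halved.
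\end{abstract}

\section{Introduction}
Positive and Unlabeled (PU) learning trains a classifier without labeled negative examples. It suits distantly supervised named entity recognition, where a dictionary labels some entity tokens and says nothing about the other tokens. For this task, \citet{zhou2022} propose the Conf-MPU risk estimator, which counts an unlabeled token as negative only when its estimated probability of belonging to an entity is low. Their main theorem bounds the excess risk of the classifier that minimizes this estimator.

The original proof undoes the approximations in the estimator one at a time. It removes the clipping of the loss at zero, replaces the empirical means over $k+1$ samples by expectations, and finally replaces the estimated confidence by the true confidence through a change of measure. Each stage needs its own error bound.

However, the first stage contributes a term that does not decrease with the sample sizes. We observe that this term can pay for the entire positive part of the estimator. What is left of it, together with the confidence error term, pays for the difference between the true risk and the mean of the unlabeled part. Thus only the unlabeled part has to concentrate.

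Our contributions are as follows:
\begin{itemize}
\item We prove the full theorem of \citet{zhou2022} with no concentration for the positive samples, no union bound, and no change of measure. Apart from Cauchy--Schwarz, the only result quoted in the proof is McDiarmid's inequality.
\item In the same setting (bounded Lipschitz loss, known priors, fixed confidence estimator, i.i.d.\ unlabeled data from the marginal), we obtain a smaller bound that holds for arbitrary positive samples.
\item We show by an example that a non-vanishing term cannot be avoided under these assumptions.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
In this section, we fix the setting and state the one concentration inequality that we need.

\subsection{Conf-MPU Learning}
Let $(\x,y)$ have distribution $p$ on $\mathcal{X}\times\{0,1,\dots,k\}$, where $0$ is the negative class. Write $\pi_i=p(y=i)$, $\pi=\sum_{i=1}^k\pi_i$, and $\lambda(\x)=p(y>0\mid\x)$, so that $\E\lambda(\x)=\pi$. Let $\F$ be a class of functions $f:\mathcal{X}\to[-C_g,C_g]$. For a loss $\ell$, the classification risk is
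\[
\R(f)=\E\,\ell(f(\x),y).
\]
The data consist of positive samples $\{\xP\}_{j=1}^{\nP}$, nominally drawn from $p_{\mathrm{P}_i}=p(\x\mid y=i)$, and an unlabeled sample $\{\xU\}_{j=1}^{\nU}$. Given a confidence estimator $\lh:\mathcal{X}\to(0,1]$ and a threshold $\tau$, the Conf-MPU risk estimator is
\begin{equation}\label{eq:estimator}
\begin{split}
\Rh(f)={}&\sum_{i=1}^k\frac{\pi_i}{\nP}\sum_{j=1}^{\nP}
\max\bigg\{0,\ \ell(f(\xP),i)+\bigg(\frac{\one_{\lh(\xP)>\tau}}{\lh(\xP)}-1\bigg)\ell(f(\xP),0)\bigg\}\\
&+\frac1{\nU}\sum_{j=1}^{\nU}\one_{\lh(\xU)\le\tau}\,\ell(f(\xU),0).
\end{split}
\end{equation}
As in the proof of \citet{zhou2022}, the functions in $\F$ are real-valued, the unlabeled sample is drawn from $p(\x)$, the minimizers of $\R$ and $\Rh$ exist, and all functions and suprema are taken to be measurable. Vector-valued outputs are treated in Appendix~\ref{app:vector}.

\subsection{Rademacher Complexity and Concentration}
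For a distribution $q$ on $\mathcal{X}$, the Rademacher complexity of $\F$ is
\[
\Rad_{n,q}(\F)=\E\sup_{f\in\F}\frac1n\sum_{j=1}^n\sigma_jf(\x_j)\ \ge 0,
\]
where the points $\x_j\sim q$ and the uniform signs $\sigma_j$ are all independent. The variant with an absolute value inside the supremum is no smaller, so our bounds hold for it too.

\paragraph{McDiarmid's inequality \citep{mcdiarmid1989}.} Let $Z$ be a function of $n$ independent random variables that changes by at most $c/n$ when any one of them is changed. Then for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
Z\le\E Z+c\sqrt{\frac{\log(1/\delta)}{2n}}.
\]

\section{Methodology}
In this section, we reduce the problem to the unlabeled sample, explain the reduction, and state the bound. Throughout, $\ell\in[0,C_l]$, $\tau\in(0,1]$, and
\[
\zeta=p(\lh(\x)\le\tau),\qquad \epsilon=\E\,|\lh(\x)-\lambda(\x)|^2 .
\]

\subsection{Reduction to the Unlabeled Sample}\label{sec:reduction}
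Let $u_f(\x)=\one_{\lh(\x)\le\tau}\,\ell(f(\x),0)$, and put
\[
U(f)=\E\,u_f(\x),\qquad \hat U(f)=\frac1{\nU}\sum_{j=1}^{\nU}u_f(\xU),\qquad \Delta=U-\hat U .
\]
We claim that for every data set and all $f,g\in\F$,
\begin{equation}\label{eq:reduction}
\R(f)-\R(g)\le\Rh(f)-\Rh(g)+\Delta(f)-\Delta(g)+B,
\end{equation}
where
\[
B=2\pi\frac{(\tau+1)C_l}{\tau}+\frac{C_l}{\tau}\sqrt{(1-\zeta)\epsilon}.
\]

\noindent\textbf{Proof.} In the first line of Eq.~\eqref{eq:estimator}, the coefficient of $\ell(\cdot,0)$ is at most $1/\tau-1$. Hence each maximum lies in $[0,C_l/\tau]$, and
\begin{equation}\label{eq:empirical}
0\le\Rh(f)-\hat U(f)\le\pi C_l/\tau .
\end{equation}
The difference $\ell(f(\x),y)-u_f(\x)$ lies in $[-C_l,C_l]$ if $y>0$, and equals $\one_{\lh(\x)>\tau}\,\ell(f(\x),0)$ if $y=0$. Taking expectations,
\begin{equation}\label{eq:population}
-\pi C_l\le\R(f)-U(f)\le\pi C_l+(1-\zeta)C_l .
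\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:markov}
\tau(1-\zeta)\le\E\big[\lh\,\one_{\lh>\tau}\big]\le\E\lambda+\E\big[|\lh-\lambda|\,\one_{\lh>\tau}\big]\le\pi+\sqrt{(1-\zeta)\epsilon}.
\end{equation}
By Eqs.~\eqref{eq:empirical} and~\eqref{eq:population}, all values of $\R-\Rh-\Delta=(\R-U)-(\Rh-\hat U)$ on $\F$ lie in one interval of length $2\pi C_l+(1-\zeta)C_l+\pi C_l/\tau$. By Eq.~\eqref{eq:markov}, this length is at most $B$. Comparing the values at $f$ and $g$ gives Eq.~\eqref{eq:reduction}. \qed

\subsection{Insights into the Reduction}
The loss $u_f$ agrees with the true loss on every negative token of low confidence. It can be wrong only on entity tokens, which have mass $\pi$, and on tokens of high confidence. Eq.~\eqref{eq:markov} is Markov's inequality for the latter: their mass is at most $\pi/\tau$, up to the confidence error. The argument never needs the weights $1/\lh$ to correct a bias. It only needs them to be bounded.

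The reduction relies on the term $2\pi(\tau+1)C_l/\tau$ of the original theorem. We do not claim that the size of this term is optimal, but some non-vanishing term is necessary. To see this, take $k=1$, let $y$ be a fair coin independent of $\x$, and set $\lh=\lambda=\tau=1/2$. Let $\F$ consist of the constants $f_0=0$ and $f_1=1$, with $\ell(z,0)=1-|z|/4$ and $\ell(z,1)=3|z|/4$ on $[-1,1]$. For every data set,
\[
\R(f_0)=\tfrac12,\qquad\Rh(f_0)=1,\qquad\R(f_1)=\Rh(f_1)=\tfrac34 .
\]
Conf-MPU therefore selects $f_1$ and has excess risk $1/4$ at all sample sizes, although $\epsilon=0$ and $\Rad_{n,q}(\F)\le n^{-1/2}$.

\subsection{Estimation Error Bound}
We can now state the result. Its second bound, Eq.~\eqref{eq:original}, is exactly Theorem~1 of \citet{zhou2022}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:prelim}, let $f^*$ and $\hat f$ minimize $\R$ and $\Rh$ over $\F$, respectively. Suppose that $\ell$ takes values in $[0,C_l]$ and that $\ell(\cdot,0)$ is $L_l$-Lipschitz on $[-C_g,C_g]$. Let $\lh$ and $\tau\in(0,1]$ be fixed independently of the data, and let the unlabeled sample be i.i.d.\ from $p(\x)$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$, whatever the positive samples are,
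\begin{equation}\label{eq:new}
\R(\hat f)-\R(f^*)\le 2\pi\frac{(\tau+1)C_l}{\tau}+2L_l\Rad_{\nU,p(\x)}(\F)+2C_l\sqrt{\frac{\log\frac1\delta}{2\nU}}+\frac{C_l}{\tau}\sqrt{(1-\zeta)\epsilon}.
\end{equation}
In particular, on the same event,
\begin{equation}\label{eq:original}
\begin{split}
\R(\hat f)-\R(f^*)\le{}&\sum_{i=1}^k2\pi_i\frac{(\tau+1)C_l}{\tau}
+\sum_{i=1}^k2\pi_i\Bigg[\frac{2L_l}{\tau}\Rad_{\nP,p_{\mathrm{P}_i}}(\F)+\frac{(\tau+1)C_l}{\tau}\sqrt{\frac{\log\frac{k+1}{\delta}}{2\nP}}\Bigg]\\
&+4L_l\Rad_{\nU,p(\x)}(\F)+2C_l\sqrt{\frac{\log\frac{k+1}{\delta}}{2\nU}}+\frac{2C_l}{\tau}\sqrt{(1-\zeta)\epsilon}.
\end{split}
\end{equation}
\end{theorem}

In view of Eq.~\eqref{eq:reduction}, only $\Delta(\hat f)-\Delta(f^*)$ remains to be bounded. This is done in Appendix~\ref{app:proof}.

\section{Related Work}
\paragraph{PU Learning.} \citet{kiryo2017} introduce and analyze non-negative risk estimation for PU learning. \citet{hsieh2019} split the risk at a confidence threshold and prove a bound in terms of $\zeta$ and $\epsilon$ for an unclipped estimator. \citet{zhou2022} prove a bound of similar form for Conf-MPU, and theirs is the only earlier proof of Eq.~\eqref{eq:original} that we know. The Cauchy--Schwarz step in Eq.~\eqref{eq:markov} is taken from their Lemma~2. There it controls the error in the weights $1/\lh$, while here it controls the mass above the threshold. \citet{zhang2025} analyze a different multi-class PU estimator for the same task. All of these bounds contain sampling terms for the positive data. The new ingredient in our proof is the reduction in Eq.~\eqref{eq:reduction}, which removes such terms for Conf-MPU.

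\paragraph{Rademacher Bounds.} Lemma~\ref{lem:mean} below is classical. It is usually obtained by symmetrization followed by contraction \citep{ledoux1991,bartlett2002}. To keep the paper self-contained, we prove it directly, using the two-function argument of \citet{meir2003} for contraction with the symmetrization folded into each step. Symmetrizing one point at a time is familiar from online learning \citep{rakhlin2011}. The vector-valued variant in Appendix~\ref{app:vector} follows \citet{maurer2016}.

\section{Conclusion}
In this paper, we derive the Conf-MPU estimation error bound from three elementary inequalities and one concentration step. Under the original assumptions, the proof shows that the sampling terms of the positive classes are redundant in the presence of the constant term. It also shows a limitation of the theorem: since the bound holds for arbitrary positive samples, it does not measure what the method learns from them.

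\begin{thebibliography}{99}
\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
Peter L. Bartlett and Shahar Mendelson. 2002. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3:463--482.

\bibitem[Hsieh et~al.(2019)]{hsieh2019}
Yu-Guan Hsieh, Gang Niu, and Masashi Sugiyama. 2019. Classification from positive, unlabeled and biased negative data. In \emph{Proceedings of ICML}. arXiv:1810.00846.

\bibitem[Kiryo et~al.(2017)]{kiryo2017}
Ryuichi Kiryo, Gang Niu, Marthinus C. du Plessis, and Masashi Sugiyama. 2017. Positive-unlabeled learning with non-negative risk estimator. In \emph{Advances in Neural Information Processing Systems}. arXiv:1703.00593.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
Michel Ledoux and Michel Talagrand. 1991. \emph{Probability in Banach Spaces}. Springer.

\bibitem[Maurer(2016)]{maurer2016}
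Andreas Maurer. 2016. A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}. arXiv:1605.00251.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
Colin McDiarmid. 1989. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press.

\bibitem[Meir and Zhang(2003)]{meir2003}
Ron Meir and Tong Zhang. 2003. Generalization error bounds for Bayesian mixture algorithms. \emph{Journal of Machine Learning Research}, 4:839--860.

\bibitem[Rakhlin et~al.(2011)]{rakhlin2011}
Alexander Rakhlin, Karthik Sridharan, and Ambuj Tewari. 2011. Online learning: Stochastic and constrained adversaries. arXiv:1104.5070.

\bibitem[Szarek(1976)]{szarek1976}
Stanis{\l}aw J. Szarek. 1976. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58:197--208.

\bibitem[Zhang et~al.(2025)]{zhang2025}
Yuzhe Zhang, Min Cen, and Hong Zhang. 2025. Constraint multi-class positive and unlabeled learning for distantly supervised named entity recognition. arXiv:2504.04963.

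\bibitem[Zhou et~al.(2022)]{zhou2022}
Kang Zhou, Yuepei Li, and Qi Li. 2022. Distantly supervised named entity recognition via confidence-based multi-class positive and unlabeled learning. In \emph{Proceedings of ACL}, pages 7198--7211. arXiv:2204.09589.
\end{thebibliography}

\appendix
\section*{\LARGE Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Write $n=\nU$ and $\x_j=\xU$. All suprema are over $\F$. We first bound the mean of the largest deviation.

\begin{lemma}\label{lem:mean}
Under the assumptions of Theorem~\ref{thm:main}, $\E\sup_f\Delta(f)\le2L_l\Rad_{n,p(\x)}(\F)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $\x\sim p(\x)$, and let $\sigma$ be an independent uniform sign. For any fixed bounded $a:\F\to\mathbb{R}$,
\begin{align*}
\E\sup_f\big[a(f)+U(f)-u_f(\x)\big]
&\le\sup_f\big[\tfrac12a(f)+U(f)\big]+\E\sup_g\big[\tfrac12a(g)-u_g(\x)\big]\\
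&\le\E\sup_{f,g}\big[\tfrac12a(f)+\tfrac12a(g)+u_f(\x)-u_g(\x)\big]\\
&\le\E\sup_{f,g}\big[\tfrac12a(f)+\tfrac12a(g)+L_l|f(\x)-g(\x)|\big]\\
&=\E\sup_f\big[a(f)+2L_l\,\sigma f(\x)\big].
\end{align*}
The second line uses $U(f)=\E u_f(\x)$ and $\sup\E\le\E\sup$, and the third uses the Lipschitz condition. For the last line, symmetry in $f$ and $g$ lets us drop the absolute value. The supremum then splits into two halves, which are the cases $\sigma=1$ and $\sigma=-1$.

Now start from $\E\sup_f\sum_{j=1}^n[U(f)-u_f(\x_j)]$ and, for $j=1,\dots,n$ in turn, replace the $j$-th summand by $2L_l\sigma_jf(\x_j)$. No replacement decreases the expectation: condition on all variables except $(\x_j,\sigma_j)$, and apply the display with $a(f)$ equal to the sum of the other summands. The initial value is $n\,\E\sup_f\Delta(f)$ and the final value is $2nL_l\Rad_{n,p(\x)}(\F)$.
\end{proof}

Let $Z=\sup_f\Delta(f)-\Delta(f^*)$, a function of the unlabeled sample alone. Since $\Rh(\hat f)\le\Rh(f^*)$, Eq.~\eqref{eq:reduction} gives
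\[
\R(\hat f)-\R(f^*)\le B+Z .
\]
As $f^*$ does not depend on the data, $\E\Delta(f^*)=0$, so Lemma~\ref{lem:mean} gives $\E Z\le2L_l\Rad_{n,p(\x)}(\F)$. Changing one $\x_j$ changes each $\Delta(f)$ by at most $C_l/n$, and hence changes $Z$ by at most $2C_l/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
\[
Z\le2L_l\Rad_{n,p(\x)}(\F)+2C_l\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
This proves Eq.~\eqref{eq:new}. Each of its four terms is at most the corresponding term of Eq.~\eqref{eq:original}, whose other terms are non-negative. Theorem~\ref{thm:main} follows. \qed

\section{Extension to Vector-Valued Outputs}\label{app:vector}
This section is not needed for Theorem~\ref{thm:main}. The experiments of \citet{zhou2022} use softmax outputs, and the same proof covers them. Suppose that the functions in $\F$ take values in a bounded subset of $\mathbb{R}^{k+1}$, on which $\ell(\cdot,0)$ is $L_l$-Lipschitz for the Euclidean norm. Define $\Rad_{n,q}(\F)$ with $\langle\bsig_j,f(\x_j)\rangle$ in place of $\sigma_jf(\x_j)$, where $\bsig_j$ is uniform on $\{-1,1\}^{k+1}$.

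Only Lemma~\ref{lem:mean} uses the form of the outputs. In the third line of its display, apply the inequality $\|v\|_2\le\sqrt2\,\E|\langle\bsig,v\rangle|$ of \citet{szarek1976} to $v=f(\x)-g(\x)$, and move the expectation over $\bsig$ outside the supremum. That line is then at most
\[
\E\sup_{f,g}\big[\tfrac12a(f)+\tfrac12a(g)+\sqrt2L_l|\langle\bsig,f(\x)-g(\x)\rangle|\big]
=\E\sup_f\big[a(f)+2\sqrt2L_l\langle\bsig,f(\x)\rangle\big],
\]
where we drop the absolute value as before and use that $\bsig$ and $-\bsig$ have the same distribution. Thus Eq.~\eqref{eq:new} holds with $2\sqrt2L_l$ in place of $2L_l$. Since $2\sqrt2<4$, Eq.~\eqref{eq:original} holds unchanged.

\end{document}
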